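\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title[Inapproximability of multidimensional scaling]{Inapproximability of Kamada--Kawai Multidimensional Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Kamada--Kawai stress is a standard objective for multidimensional scaling.
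Bakshi, Cohen-Addad, Hopkins, Jayaram, and Lattanzi asked for an efficient constant-factor approximation on inputs of large aspect ratio.
We show that in every fixed target dimension $k\geq3$, even a polynomial approximation factor is NP-hard to achieve, already for point sets in $\R^{k+1}$.
Under the Exponential Time Hypothesis, constant factors remain out of reach at polylogarithmic aspect ratio.
\end{abstract}

\maketitle

\section{Introduction}\label{section:introduction}
Multidimensional scaling (MDS) represents a dataset by points in a low-dimensional space whose distances resemble the original ones \cite{Kruskal}.
It is among the oldest nonlinear methods for dimension reduction and is still routinely used for visualization.
A popular formulation, named after Kamada and Kawai \cite{KK}, penalizes the relative error of every distance.
Given a metric space $(X,d)$ with $n$ points, it seeks a map $f:X\to\R^k$ minimizing the \emph{stress}
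\[ S(f)=\sum_{\{p,q\}\subset X}\left(1-\frac{\norm{f(p)-f(q)}}{d(p,q)}\right)^2. \]
We write $\OPT_k(X)$ for the minimum, and $\Delta$ for the \emph{aspect ratio} of $X$, which is its largest distance divided by its smallest.

Since all distances are given, linear algebra finds a map of stress zero whenever one exists.
One might hope for a robust version of this fact, namely an efficient algorithm whose stress is at most a constant times the optimum.
Designing one was posed as an open problem by Bakshi, Cohen-Addad, Hopkins, Jayaram, and Lattanzi \cite[Problem 3.1]{BCHJL}.
The only hardness of approximation known for this objective, due to Demaine, Hesterberg, Koehler, Lynch, and Urschel \cite{DHKLU}, excludes a factor of $1+1/\mathrm{poly}(n)$.

\subsection{Our Results}\label{subsec:results}
We show that from dimension three on, no such algorithm exists unless $\mathrm{P}=\mathrm{NP}$.
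This is so even if the task is to remove a single dimension from Euclidean data.

\begin{theorem}\label{theorem:three}
There is an absolute constant $c>0$ such that for every fixed $k\geq3$, it is NP-hard to approximate $\OPT_k(X)$ within a factor of $n^c$.
This holds for sets $X\subset\Q^{k+1}$ of $n$ points with the Euclidean metric and $\Delta\leq n^{O(1)}$.
\end{theorem}

With one more dimension, the factor becomes almost linear.

\begin{theorem}\label{theorem:four}
For every fixed $k\geq4$ and $\varepsilon\in(0,1)$, it is NP-hard to approximate $\OPT_k(X)$ within a factor of $n^{1-\varepsilon}$, again for Euclidean $X\subset\Q^{k+1}$ with $\Delta\leq n^{O(1)}$.
\end{theorem}

The running times of the algorithms in \cite{BCHJL,DHKLU} are governed by $\Delta$.
Our last result shows that a constant-factor guarantee requires time exponential in a power of $\Delta$.
It assumes the Exponential Time Hypothesis (ETH) \cite{IP}, under which 3SAT on $v$ variables has no $2^{o(v)}$-time algorithm.

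\begin{corollary}\label{corollary:ETH}
Assume ETH.
There are absolute constants $c,C>0$ such that for every fixed $k\geq3$, no algorithm running in time $n^{O(1)}2^{\Delta^c}$ approximates $\OPT_k(X)$ within a factor of $\Delta^c$.
This holds for Euclidean inputs, of unrestricted dimension, with $\Delta\leq(\log n)^C$.
On these inputs there is no polynomial-time constant-factor approximation.
\end{corollary}

Informally, the reductions make a complete table of distances behave like an incomplete one.
We use short pairs of points, called sticks, that stand perpendicular to a common subspace.
The distances between two sticks record the angle between them, but the price of getting this angle wrong decays like the fourth power of their separation.
Thus angles between distant sticks are almost unconstrained.
To impose a chosen angle over a long distance, we use a wire of interleaved sticks in which one direction fades out while another fades in.
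For wires with $L$ sticks, violating the constraint of a wire is about $L/\log^2L$ times as expensive as ignoring the interaction between two wires.

\subsection{Related Work}
Demaine et al.\ \cite{DHKLU} proved that minimizing the Kamada--Kawai stress is NP-hard for $k=1$, with an inverse polynomial gap, even on graph metrics of bounded diameter.
They also gave an algorithm with additive error $\varepsilon n^2$ and running time $n^2\exp((\Delta/\varepsilon)^{O(1)})$, which is a polynomial-time approximation scheme for graphs of bounded diameter.
Bartal, Fandina, and Neiman \cite{BFN} combined semidefinite programming with random projection, obtaining guarantees that improve as $k$ grows.

Other objectives behave differently.
For absolute rather than relative errors, Cayton and Dasgupta \cite{CD} proved that exact minimization is NP-hard, and Anderson, Bakshi, and Hopkins \cite{ABH} gave an additive approximation scheme.
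The number of incorrect distances admits a multiplicative approximation scheme in every fixed dimension \cite{Fan,Disagreements}.
For worst-case distortion, Matou\v{s}ek and Sidiropoulos \cite{MS} proved polynomial inapproximability.
Their gap concerns large distortions of the worst pair, whereas ours concerns a sum over all pairs for maps that are nearly isometric.

Encoding discrete choices by lengths or angles that are known only up to sign is an established idea.
It was used by Saxe \cite{Saxe} for realizing partial distance matrices, and by E.-Nagy, Laurent, and Varvitsiotis \cite{ELV} for completing Gram matrices of fixed rank.
See also \cite{HMRW} for reductions from coloring to matrix completion.
In those problems the reduction decides which entries are visible.
Here every entry is visible and contributes to the objective, and our wires are designed to overcome this.

\subsection{Relation between our Results and \cite{BCHJL}}
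For stress averaged over pairs, Bakshi et al.\ achieve $\widetilde O(\log\Delta)\cdot\OPT^{\Omega(1)}+\varepsilon$ in time $n^{O(1)}\exp(((\log\Delta)/\varepsilon)^{O(1)})$.
Their Problem 3.1 asks for a constant-factor approximation that runs in polynomial time for superlogarithmic aspect ratio.
For each $k\geq3$, Theorem~\ref{theorem:three} gives a negative answer at polynomial aspect ratio, and Corollary~\ref{corollary:ETH} gives one at every aspect ratio from $(\log n)^C$ upward.
In particular, under ETH their quasi-polynomial dependence on $\Delta$ cannot be combined with a constant factor.

Two cases are not covered.
We prove nothing for $k\leq2$, since our construction needs a plane for routing and a further direction for storing signs.
Also, our constant $C$ is large, so we do not address aspect ratios between $\log n$ and $(\log n)^C$.

\subsection{Paper Outline}
Section~\ref{section:stress} fixes notation and shows that points may carry weights.
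Section~\ref{section:wires} develops sticks and wires.
We apply them first in Section~\ref{section:four}, which proves Theorem~\ref{theorem:four}.
Section~\ref{section:three} contains the more delicate construction for Theorem~\ref{theorem:three}, followed by the proof of Corollary~\ref{corollary:ETH}.

\section{Kamada--Kawai stress}\label{section:stress}
From now on, $X$ is a finite subset of a Euclidean space with standard basis $e_1,e_2,\dots$, and we identify $\R^k$ with $\spn(e_1,\dots,e_k)$.
We allow each $p\in X$ to carry a positive integer weight $w(p)$, which is $1$ unless specified.
For $f:X\to\R^k$, define
\[ \err(p,q)=\left|1-\frac{\norm{f(p)-f(q)}}{\norm{p-q}}\right|,\qquad S(f)=\sum_{\{p,q\}\subset X}w(p)w(q)\,\err(p,q)^2. \]
Weights and irrational coordinates can be removed at the cost of a constant factor.

\begin{lemma}\label{lemma:weights}
Let $X$ have total weight $n$ and minimum distance $d_0$, and let $0<\nu\leq1/2$.
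Form an unweighted set $X'$ by replacing each $p$ with $w(p)$ distinct copies within distance $\nu d_0/2$ of $p$, possibly in a larger space.
Then
\begin{align*}
\OPT_k(X)&\leq8\,\OPT_k(X')+\nu^2n^2,\\
\OPT_k(X')&\leq8\,\OPT_k(X)+16\nu^2n^2+\sum_pw(p)^2.
\end{align*}
The last sum can be omitted if the copies of each point lie on a line parallel to $e_1$.
\end{lemma}
\begin{proof}
If $p',q'$ are copies of distinct points $p,q$, then $\norm{p'-q'}$ and $\norm{p-q}$ differ by at most $\nu d_0$.
Given a map $f'$ on $X'$, independently choose a uniformly random copy $p'$ of each $p$, and set $f(p)=f'(p')$.
Then $\err(p,q)\leq2\,\err(p',q')+\nu$.
Squaring, summing, and taking expectations proves the first inequality.

Given $f$ on $X$, set $f'(p')=f(p)+\ip{p'-p}{e_1}e_1$.
For copies of distinct points, $\err(p',q')\leq2\,\err(p,q)+4\nu$.
Two copies of the same point have error at most $1$, and error $0$ if their difference is parallel to $e_1$.
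This proves the remaining claims.
\end{proof}

\begin{remark}\label{remark:gap}
Each of our reductions takes an instance of size $N$ and produces a weighted set $X\subset\R^{k+1}$ with thresholds $A<B$.
Positive instances have $\OPT_k(X)\leq A$ and negative instances have $\OPT_k(X)\geq B$.
The coordinates are explicit, and the total weight, the diameter, $1/d_0$, and $1/A$ are all $N^{O(1)}$.
Apply Lemma~\ref{lemma:weights} with an inverse polynomial $\nu$ satisfying $16\nu^2n^2\leq A$, using rational copies on lines parallel to $e_1$.
This gives, in polynomial time, an unweighted subset of $\Q^{k+1}$ with aspect ratio $N^{O(1)}$ and thresholds $9A$ and $(B-A)/8$.
It therefore suffices to make $B/A$ large.
\end{remark}

We always take $N$ sufficiently large, and implied constants may depend on $k$.
Each reduction involves a large integer constant $C_0$.
The notation $O^*(\cdot)$ hides a factor $N^{O(1)}$ whose exponent is absolute, and in particular independent of $C_0$ and $k$.

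\section{Sticks and wires}\label{section:wires}
The \emph{stick} with center $z$, radius $\rho>0$, and unit direction $u$ is the ordered pair of points $p^\pm=z\pm\rho u$.
Two disjoint sticks determine four \emph{cross pairs}, each with one point from either stick.
To \emph{turn} a stick is to change its direction while keeping its center and radius.
All our low-stress maps will be obtained by turning sticks.

\begin{lemma}\label{lemma:turn}
Turn two sticks with centers $z\neq z'$ and radii $\rho,\rho'$.
Suppose that both directions are orthogonal to $z-z'$ before and after turning.
Then each cross pair has error at most $4\rho\rho'/\norm{z-z'}^2$.
The error is zero if the inner product of the two directions is unchanged.
\end{lemma}
\begin{proof}
With directions $u,u'$, the squared length of a cross pair is $\norm{z-z'}^2+\rho^2+\rho'^2\pm2\rho\rho'\ip{u}{u'}$.
This is at least $\norm{z-z'}^2$, and it changes by at most $4\rho\rho'$.
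Now use $|1-\sqrt t|\leq|1-t|$.
\end{proof}

Conversely, any map $f$ with small errors nearly preserves angles between nearby sticks.
For a stick with direction $u$, its \emph{image direction} $\hat u$ is the unit vector along $f(p^+)-f(p^-)$, and its \emph{own error} is $\err(p^+,p^-)$.

\begin{lemma}\label{lemma:angle}
Consider two disjoint sticks with radii $\rho,\rho'$ and directions $u,u'$.
Suppose their cross pairs have length at most $D$ and error at most $\delta\leq1/2$, and their own errors are at most $\delta_0\leq1/2$.
Then
\[ |\ip{\hat u}{\hat u'}-\ip{u}{u'}|\leq\frac{6\delta D^2}{\rho\rho'}+6\delta_0|\ip{u}{u'}|. \]
\end{lemma}
\begin{proof}
Call the sticks $p^\pm$ and $q^\pm$.
The identity
\[ 2\ip{p^+-p^-}{q^+-q^-}=\norm{p^+-q^-}^2+\norm{p^--q^+}^2-\norm{p^+-q^+}^2-\norm{p^--q^-}^2 \]
also holds for the images, and each term on its right side changes by at most $3\delta D^2$.
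Let $\xi=(f(p^+)-f(p^-))/(2\rho)$, and define $\xi'$ similarly.
Then $|\ip{\xi}{\xi'}-\ip{u}{u'}|\leq3\delta D^2/(2\rho\rho')$.
Finally, $\ip{\hat u}{\hat u'}=\lambda\ip{\xi}{\xi'}$ for $\lambda=(\norm{\xi}\norm{\xi'})^{-1}$, and we have $\lambda\leq4$ and $|\lambda-1|\leq6\delta_0$.
\end{proof}

We will force image directions to lie close to a two-dimensional subspace $\Pi\subset\R^k$.
For $\omega<1$, call a stick \emph{$\omega$-flat} if the component of $\hat u$ orthogonal to $\Pi$ has norm at most $\omega$.
Its \emph{phase} $\theta\in\R/2\pi\Z$ is the polar angle of the projection of $\hat u$ to $\Pi$.
Two $\omega$-flat sticks satisfy
\begin{equation}\label{equation:flat}
|\ip{\hat u}{\hat u'}-\cos(\theta-\theta')|\leq2\omega^2.
\end{equation}
To obtain $\Pi$, we include $k-2$ \emph{anchors}, which are sticks of the form $\pm e_j$.
If their image directions have pairwise inner products $o(1)$, then their Gram matrix is $I+o(1)$, and we let $\Pi$ be the orthogonal complement of their span.
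A stick whose image direction has inner product $O(\omega)$ with each of them is then $O(\omega)$-flat.

\begin{definition}\label{definition:wire}
Take distinct points $z,z'$, called \emph{nodes}, with unit directions $u,u'$ that make an angle $\alpha\in[\pi/12,7\pi/12]$.
Let $L\geq10$ be even, let $\ell=\norm{z-z'}/L$, and let $0<r\leq\ell$.
The \emph{wire} between the nodes, with parameters $L$ and $r$, consists of $L$ sticks.
Writing $t_j=(j-\frac12)/L$, stick $j$ has center $(1-t_j)z+t_jz'$.
\begin{itemize}
\item For odd $j$, it has direction $u$ and radius $r\sqrt{1-t_j}$, and it \emph{belongs to} $z$.
\item For even $j$, it has direction $u'$ and radius $r\sqrt{t_j}$, and it \emph{belongs to} $z'$.
\end{itemize}
\end{definition}

The definition is symmetric in the two nodes.
To \emph{turn a node} is to turn all sticks that belong to it to the same new direction.
The next lemma shows that this is cheap as long as the angle of each wire is preserved.

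\begin{lemma}\label{lemma:wire_upper}
Consider wires with common parameters $L,r$, at most one between any two nodes.
Turn their nodes while preserving the angle of each wire.
Suppose that all nodes lie in a subspace orthogonal to all old and new directions.
Then every pair of points within one wire has error zero.
The sum of $\err(p,q)^2$ between two different wires is $O(r^4L^2\sigma^{-4}\log L)$ in either of the following cases:
\begin{enumerate}
\item their segments are at distance at least $\sigma$;
\item they share a node, and the points at fractions $t,t'$ of the way from that node along the two segments are always at distance at least $\sigma(t+t')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Turning preserves the length of a stick, so the first claim and case (1) follow from Lemma~\ref{lemma:turn}.
In case (2), the inner product of two directions is preserved whenever either stick belongs to the shared node.
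The other sticks have radii $r\sqrt t$ and $r\sqrt{t'}$.
By Lemma~\ref{lemma:turn}, they contribute at most a constant times
\[ \frac{r^4}{\sigma^4}\sum_{i,j=1}^L\frac{t_it_j}{(t_i+t_j)^4}\leq\frac{r^4L^2}{\sigma^4}\sum_{i,j=1}^L\frac1{(i+j-1)^2}=O\left(\frac{r^4L^2\log L}{\sigma^4}\right).\qedhere \]
\end{proof}

Changing the angle of a wire is much more expensive.
The interleaving matters here: parallel sticks detect a small rotation only to second order, while sticks at angle $\alpha$ detect it to first order.

\begin{lemma}\label{lemma:wire_lower}
Suppose all sticks of a wire are $\omega$-flat under $f$.
Let $\Phi$ be the unweighted sum of $\err(p,q)^2$ over pairs in the wire, and set
\[ \kappa=(\ell/r)^2\sqrt{\Phi L\log L}+L\omega^2. \]
If $\kappa$ is below a sufficiently small absolute constant, then the phases $\theta_1,\dots,\theta_L$ satisfy
\[ \theta_L-\theta_1=\pm\alpha+O(\kappa) \]
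for one of the two signs.
Moreover, $\theta_j=\theta_1+O(\kappa)$ for odd $j\leq L/2+1$, and $\theta_j=\theta_L+O(\kappa)$ for even $j\geq L/2$.
\end{lemma}
\begin{proof}
For $j\leq L-2$, let $\delta_j$ be the largest error among the six points of sticks $j,j+1,j+2$.
Then $\sum_j\delta_j^2\leq3\Phi$.
Set
\[ \zeta_j=(\ell/r)^2\delta_j\sqrt{L/j}+\omega^2. \]
By Cauchy--Schwarz, $\sum_j\zeta_j=O(\kappa)$.
In particular, every $\delta_j$ and $\zeta_j$ is small.

Let $j$ be odd with $j+2\leq L/2+1$.
Sticks $j$ and $j+2$ have radius at least $r/2$, stick $j+1$ has radius at least $r\sqrt{j/L}$, and their six points have diameter at most $4\ell$.
By Lemma~\ref{lemma:angle} and \eqref{equation:flat}, the numbers
\[ \cos(\theta_{j+1}-\theta_j),\qquad\cos(\theta_{j+1}-\theta_{j+2}),\qquad\cos(\theta_{j+2}-\theta_j) \]
are within $O(\zeta_j)$ of $\cos\alpha$, $\cos\alpha$, and $1$, respectively.
As $\alpha$ is bounded away from $0$ and $\pi$, each of $\theta_{j+1}-\theta_j$ and $\theta_{j+1}-\theta_{j+2}$ equals $\pm\alpha+O(\zeta_j)$.
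The two signs agree, since otherwise the third cosine would be $\cos2\alpha+O(\zeta_j)\leq\sqrt3/2+O(\zeta_j)$.
Hence $\theta_{j+2}-\theta_j=O(\zeta_j)$.
Summing proves the claim for odd indices, and reversing the wire proves it for even indices.

Finally, sticks $L/2$ and $L/2+1$ have opposite parities and radii at least $r/2$.
The same two estimates show that their phases differ by $\pm\alpha+O(\kappa)$, which completes the proof.
\end{proof}

\section{Hardness in dimension at least four}\label{section:four}
With four dimensions available, we can draw a planar graph in two of them and let the sticks rotate in the other two.

\begin{proof}[Proof of Theorem~\ref{theorem:four}]
We reduce from 3-coloring a planar graph $G$ with $N$ vertices and maximum degree at most $4$, which is NP-complete \cite{GJS}.
Set $\gamma=\varepsilon/2$, $L=2N^{C_0}$, and $r=L^{-3}$, where $C_0$ is large in terms of $\varepsilon$.

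\emph{Construction.}
Subdivide each edge of $G$ once, and label its two halves with the angles $7\pi/12$ and $\pi/12$.
By \cite{FPP}, we can draw the resulting graph in polynomial time with noncrossing straight edges on an integer grid of side $O(N)$.
Place the drawing in $\spn(e_1,e_2)$, with both coordinates at least $2$.
By integrality, any two edges satisfy one of the conditions of Lemma~\ref{lemma:wire_upper} with $1/\sigma=O^*(1)$.

The vertices of the drawing are our nodes, and their directions will lie in $\spn(e_3,e_4,e_{k+1})$.
The algorithmic form of Brooks' theorem \cite{Lovasz75} gives a proper 4-coloring of $G$.
Assign to the four colors the unit vectors of a regular tetrahedron.
Adjacent vertices of $G$ then have directions at angle $\arccos(-1/3)$, which lies between
\[ \frac{7\pi}{12}-\frac{\pi}{12}=\frac\pi2\qquad\text{and}\qquad\frac{7\pi}{12}+\frac{\pi}{12}=\frac{2\pi}3. \]
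We can therefore give each subdividing vertex a direction that makes the two labeled angles with its neighbors.
Let $X$ consist of a wire with parameters $L,r$ along each edge of the drawing, together with the anchors $\pm e_j$ for $j\in\{1,\dots,k\}\setminus\{3,4\}$.
It has $n=O(NL)$ points.

\emph{Positive instances.}
Suppose $G$ is 3-colorable.
Assign to the three colors unit vectors in $\spn(e_3,e_4)$ at mutual angles $2\pi/3$.
Each subdividing vertex can then be given a direction in the same plane that makes the labeled angles.
Turning the nodes to these directions maps $X$ into $\R^k$ and preserves all distances to anchors.
By Lemma~\ref{lemma:wire_upper}, the stress is at most some $A=O^*(r^4L^2)$.

\emph{Negative instances.}
Suppose $S(f)\leq B:=r^4L^{3-\gamma}$.
We show that $G$ is 3-colorable.
Every error is at most $r^2L^{3/2}=o(1)$, so by Lemma~\ref{lemma:angle} the anchors define a plane $\Pi$.
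Every wire stick is orthogonal to the anchors and has radius at least $r/\sqrt{2L}$.
The same lemma shows that it is $\omega$-flat with $\omega=O^*(rL^2)=O^*(1/L)$.
Every wire has $\ell=O^*(1/L)$, so Lemma~\ref{lemma:wire_lower} applies with $\kappa=O^*(L^{-\gamma/2})$.

Consider the end sticks of two wires at a common node.
They have the same direction and radii at least $r/2$, and their cross pairs have length $O^*(1/L)$.
By Lemma~\ref{lemma:angle} and \eqref{equation:flat}, the cosine of their phase difference is $1-O^*(L^{-1/2})$.
Their phases thus differ by $O^*(L^{-1/4})$.

Give each nonisolated vertex of $G$ the phase of one end stick at that vertex.
For large $C_0$, the phase difference along every edge of $G$ is within $o(1/N)$ of $\pm\pi/2$ or $\pm2\pi/3$.
In each component of $G$, subtract the phase of a root vertex.
Every phase is now within $o(1)$ of $a\pi/6$ for some $a\in\Z/12\Z$, and these residues differ by $\pm3$ or $\pm4$ along each edge.
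Color a vertex by $a+(a\bmod2)$ modulo $3$.
A step of $\pm4$ changes $a\bmod3$ and preserves parity, while a step of $\pm3$ does the opposite.
Thus the coloring is proper.

We conclude that $B/A\geq L^{1-\gamma}/N^{O(1)}$, which exceeds any constant multiple of $n^{1-\varepsilon}$ when $C_0$ is large.
Remark~\ref{remark:gap} completes the proof.
\end{proof}

\section{Hardness in dimension three}\label{section:three}
In $\R^3$, a stick perpendicular to a plane has only two possible directions, so it can store a truth value.
A stick perpendicular to a line can rotate through a full circle.
We therefore place all wires on one line, where they test the clauses, and carry truth values to them through a plane.
Rotating a wire stick changes its distances to points off the line to first order.
To make this negligible, we use wires that are very thin, and we keep them stiff by giving their points large weight.

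We reduce from monotone not-all-equal 3SAT, or equivalently 2-coloring a 3-uniform hypergraph, which is NP-complete \cite{Lovasz73}.
An instance is a list of clauses, each a triple of variables.
The task is to assign signs $s_i\in\{\pm1\}$ to the variables so that no clause has three equal signs.
Let $N$ be the number of variables plus the number of clauses.

\subsection{The clause test}
Set $(a_1,\dots,a_6)=(4,3,3,4,3,3)$.
These will be the angles of six consecutive wires, in units of $\pi/12$.

\begin{lemma}\label{lemma:clause}
Three signs $s,s',s''$ are not all equal if and only if there are $b_0,\dots,b_6\in\Z/24\Z$ with
\begin{equation}\label{equation:clause}
b_j-b_{j-1}\in\{\pm a_j\}\ \ (1\leq j\leq6),\qquad b_0=s,\qquad b_3\in\{3s',9s'\},\qquad b_6=11s''.
\end{equation}
\end{lemma}
\begin{proof}
The sums $\pm4\pm3\pm3$ form the set $\{\pm2,\pm4,\pm10\}$, so we need $b_3-b_0$ and $b_6-b_3$ to lie in this set.
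Up to sign and modulo $24$, these differences are as follows.
\[
\begin{array}{c|cc|cc}
&\multicolumn{2}{c|}{b_3-b_0}&\multicolumn{2}{c}{b_6-b_3}\\
&s=s'&s\neq s'&s'=s''&s'\neq s''\\\hline
b_3=3s'&2&4&8&10\\
b_3=9s'&8&10&2&4
\end{array}
\]
The first row is feasible exactly when $s'\neq s''$, and the second exactly when $s\neq s'$.
\end{proof}

Write $u(b)=\cos(b\pi/12)e_2+\sin(b\pi/12)e_3$, and define
\[ (u_0,\dots,u_6)=\Bigl(u(1),\ u(-3),\ u(0),\ u(3),\ u(7),\ \sqrt{\tfrac23}\,u(9)+\sqrt{\tfrac13}\,e_{k+1},\ u(11)\Bigr). \]
The angle between $u_{j-1}$ and $u_j$ is $a_j\pi/12$; for $j=5,6$ this follows from $\sqrt{2/3}\cos(\pi/6)=\cos(\pi/4)$.
Thus the extra dimension allows three positive signs to pass the test.
The last three conditions of \eqref{equation:clause} are equivalent to
\begin{equation}\label{equation:probes}
\begin{gathered}
\ip{u(b_0)}{se_3}=\ip{u_0}{e_3},\qquad\ip{u(b_3)}{s'e_3}=\ip{u_3}{e_3},\qquad\ip{u(b_6)}{s''e_3}=\ip{u_6}{e_3},\\
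\ip{u(b_0)}{e_2}=\ip{u_0}{e_2},\qquad\ip{u(b_6)}{e_2}=\ip{u_6}{e_2}.
\end{gathered}
\end{equation}

\subsection{The point set}
Fix $k\geq3$, let $C_0$ be a large absolute constant, and set
\begin{gather*}
K=N^4,\qquad H=2K^2,\qquad W=7(N+1)H,\qquad\eta=N^{-C_0},\\
h=\eta^2,\qquad\ell=\eta^{11},\qquad L=H/\ell,\qquad m=\eta^{-2}.
\end{gather*}
Write $(x,y)$ for $xe_1+ye_2$, and number both the variables and the clauses starting from $1$.
The set $X\subset\R^{k+1}$ consists of the following sticks.
\begin{enumerate}
\item \emph{Wires.} Clause $g$ has seven nodes $z_{g,j}=((7g+j)H,0)$ for $0\leq j\leq6$, with directions $u_j$.
Consecutive nodes of a clause are joined by a wire with parameters $L$ and $r=\ell$.
All wire points have weight $m$.
\item \emph{Rows.} Variable $i$ has a stick of direction $e_3$ and radius $Kh$ at $(x,iH)$ for every odd multiple $x$ of $K$ in $(0,W)$.
\item \emph{Columns.} Assign the three variables of clause $g$ to its nodes $z_{g,0},z_{g,3},z_{g,6}$.
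If variable $i$ is assigned to the node $(x,0)$, it has a column of sticks of direction $e_3$ and radius $h$ at $(x,y)$ for $y=0,1,\dots,iH-1$.
We also add to its row a stick of direction $e_3$ and radius $Kh$ at $(x,iH)$.
\item \emph{Markers.} There is a stick of direction $e_2$ and radius $h$ at each $z_{g,0}$ and each $z_{g,6}$.
\item \emph{Anchors and reference.} The anchors are $\pm e_j$ for $j\in\{1,\dots,k\}\setminus\{2,3\}$, and their points have weight $\eta^{-40}$.
There is also a reference stick $\pm e_2$, whose points have weight $1$.
\end{enumerate}
We call the markers and the bottom sticks of the columns \emph{probes}.
They are exactly the sticks centered at nodes.
All the listed points are distinct, and the total weight, the diameter, and the reciprocal of the minimum distance are $N^{O(C_0)}$.

\begin{lemma}\label{lemma:positive}
If the instance is satisfiable, then $\OPT_k(X)=O(h^4/N^2)$.
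\end{lemma}
\begin{proof}
Take a satisfying assignment, and turn all row and column sticks of variable $i$ to $s_ie_3$.
For each clause $g$, take a solution of \eqref{equation:clause} and turn node $z_{g,j}$ to $u(b_j)$.
Leave all other points fixed.
This maps $X$ into $\R^k$ and preserves all distances to anchors.
We divide the remaining pairs into three classes.

\emph{Pairs with no wire point.}
Marker and reference points have third coordinate zero.
Hence errors occur only between sticks of different variables, and we bound them by Lemma~\ref{lemma:turn}.
There are $O(N^2K)$ row sticks and $O(N^2K^2)$ column sticks.
Distinct rows are at distance at least $H$, as are distinct columns.
Pairs of rows and pairs of columns therefore contribute
\[ O\left(\frac{(N^2K)^2(Kh)^4+(N^2K^2)^2h^4}{H^4}\right)=O\left(\frac{N^4h^4}{K^2}\right). \]
Now fix a row and a column of different variables.
The column lies at an even multiple of $K$, so the horizontal offsets of the row sticks from it are distinct nonzero multiples of $K$.
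Their contribution is at most a constant times
\[ \sum_{a\in\Z\setminus\{0\}}\ \sum_{b\in\Z}\frac{K^2h^4}{(a^2K^2+b^2)^2}=O\left(\frac{h^4}K\right). \]
There are $O(N^2)$ choices of a row and a column.
As $K=N^4$, this class contributes $O(h^4/N^2)$.

\emph{Pairs with two wire points.}
Lemma~\ref{lemma:wire_upper} applies with $\sigma=H$.
Including the weights, these pairs contribute $O^*(m^2\ell^4L^2)=O^*(\eta^{18})$.

\emph{Pairs with one wire point.}
Let $p$ lie on a wire stick with center $z$ and radius $\rho\leq\ell$, and let $q$ be the other point, which has weight $1$.
Since $\norm{f(q)-z}=\norm{q-z}$, the distance between $p$ and $q$ changes by at most $2\rho$.
If $q$ is not on a probe, then $\norm{q-z}\geq1$, so $\err(p,q)\leq4\ell$.
There are $O^*(1/\ell)$ such pairs, and they contribute $O^*(m\ell)=O^*(\eta^9)$.

Suppose instead that $q$ is on a probe at a node $z'$.
If the stick of $p$ belongs to $z'$, then $\err(p,q)=0$ by \eqref{equation:probes} and Lemma~\ref{lemma:turn}.
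Otherwise, writing $x=\norm{z-z'}$, we have $\rho^2\leq\ell^2x/H$.
This follows from Definition~\ref{definition:wire} for a wire incident to $z'$, and from $x\geq H$ for any other wire.
Since $\norm{p-q}\geq x$, we get $\err(p,q)^2\leq4\ell^2/(Hx)$.
The possible values of $x$ are $\ell/2,3\ell/2,\dots$ up to $W$, each attained by at most two sticks.
Summing over these and over the $O(N)$ probes gives $O(Nm\ell\log(W/\ell))=O^*(\eta^9)$.

Since $h^4=\eta^8$, the first class dominates when $C_0$ is large.
\end{proof}

\begin{lemma}\label{lemma:negative}
If some $f:X\to\R^k$ has $S(f)\leq10^{-6}h^4$, then the instance is satisfiable.
\end{lemma}
\begin{proof}
Every pair satisfies
\begin{equation}\label{equation:pointwise}
\err(p,q)\leq\frac{10^{-3}\eta^4}{\sqrt{w(p)w(q)}}.
\end{equation}
In particular, a pair containing an anchor point has error at most $\eta^{24}$.
By Lemma~\ref{lemma:angle}, the anchors define a plane $\Pi$.
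Every other stick is orthogonal to the anchors and has radius at least $\ell/\sqrt{2L}\geq\eta^{17}$.
The same lemma shows that it is $\omega$-flat with $\omega=O^*(\eta^7)$.
Choose polar coordinates on $\Pi$ in which the reference stick has phase $0$.

\emph{Reading the assignment.}
Compare each row, column, and marker stick with the reference stick.
By Lemma~\ref{lemma:angle} and \eqref{equation:pointwise}, the inner product of their directions changes by $O^*(\eta^4/h)=o(1)$.
Hence each marker has phase $o(1)$, and each row or column stick has phase $s\pi/2+o(1)$ for some sign $s$.

Join consecutive sticks in each row and each column, and join the top of each column to the row stick just above it.
This connects all sticks of a given variable.
Any two joined sticks have $D^2/(\rho\rho')\leq9/h^2$ in the notation of Lemma~\ref{lemma:angle}.
By \eqref{equation:pointwise}, their image directions have inner product at least $1-60\cdot10^{-3}$, so their signs agree.
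Thus every variable $i$ has a well-defined sign $s_i$.

\emph{Reading the wires.}
A pair of wire points has weight $m^2$, so each wire has $\Phi\leq h^4/m^2=\eta^{12}$.
As $r=\ell$ and $L=O^*(\eta^{-11})$, Lemma~\ref{lemma:wire_lower} applies with $\kappa=O^*(\eta^{1/2})=o(1)$.
The end sticks of two wires at a common node have the same direction, radii at least $\ell/2$, and cross pairs of length at most $3\ell$.
By Lemma~\ref{lemma:angle}, their phases differ by $o(1)$.

Fix a clause $g$, and let $\theta_j$ be the phase of an end stick at $z_{g,j}$.
We have shown that
\begin{equation}\label{equation:steps}
\theta_j-\theta_{j-1}=\pm a_j\pi/12+o(1)\qquad(1\leq j\leq6).
\end{equation}
Moreover, every stick that belongs to $z_{g,j}$ and is centered within distance $h$ of it has phase $\theta_j+o(1)$.

\emph{Reading the probes.}
Fix a probe at $z_{g,j}$, with direction $v$ and phase $\phi$.
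At least $h/(4\ell)$ sticks belong to $z_{g,j}$ and are centered within distance $h$ of it.
Their cross pairs with the probe are distinct, and each has weight $m$.
By averaging, for one of these sticks all four cross pairs have error at most $\delta$, where
\[ \delta^2=\frac{h^4}{m\cdot h/(4\ell)}=4\eta^{19}. \]
This stick has radius at least $\ell/2$, and the cross pairs have length at most $3h$.
Thus $\delta D^2/(\rho\rho')\leq18\delta h/\ell=36\eta^{1/2}$.
Both own errors are $o(1)$, so Lemma~\ref{lemma:angle} and \eqref{equation:flat} give
\[ \cos(\theta_j-\phi)=\ip{u_j}{v}+o(1). \]

Let $s,s',s''$ be the signs of the three variables of the clause.
The two probes at $z_{g,0}$ give $\cos\theta_0=\cos(\pi/12)+o(1)$ and $s\sin\theta_0=\sin(\pi/12)+o(1)$.
Hence $\theta_0=s\pi/12+o(1)$, and likewise $\theta_6=11s''\pi/12+o(1)$.
The probe at $z_{g,3}$ gives $s'\sin\theta_3=\sin(\pi/4)+o(1)$, so $\theta_3$ is within $o(1)$ of $3s'\pi/12$ or $9s'\pi/12$.
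By \eqref{equation:steps}, every $\theta_j$ is within $o(1)$ of $b_j\pi/12$ for some $b_j\in\Z/24\Z$, and these residues solve \eqref{equation:clause}.
Lemma~\ref{lemma:clause} shows that the clause is satisfied.
All estimates are uniform over the clauses, so the assignment satisfies the instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:three}]
Lemmas~\ref{lemma:positive} and~\ref{lemma:negative} give thresholds $A=\Theta(h^4/N^2)$ and $B=10^{-6}h^4$, so $B/A=\Omega(N^2)$.
The total weight $n$ lies between $N$ and $N^{O(C_0)}$, where the exponent is absolute.
The theorem now follows from Remark~\ref{remark:gap}.
\end{proof}

It remains to pad the construction so that its aspect ratio is polylogarithmic in the number of points.

\begin{proof}[Proof of Corollary~\ref{corollary:ETH}]
Reduce a 3SAT formula on $v$ variables to a monotone not-all-equal instance with $v\leq N\leq v^{O(1)}$.
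Construct $X$ as above, with total weight $n_0$ and thresholds $A,B$.
Multiply all weights by $\mu=\lceil n_0/A\rceil$, which multiplies both thresholds by $\mu^2$, and apply Remark~\ref{remark:gap}.
We obtain an unweighted set with $n_1=\mu n_0=N^{O(1)}$ points, aspect ratio $N^{O(1)}$, and thresholds satisfying $A_1\geq n_1$ and $B_1/A_1=\Omega(N^2)$.

Give every point of this set weight $T=2^{\lceil\sqrt v\rceil}$, and apply Lemma~\ref{lemma:weights} with $\nu=1/(4n_1)$.
This time, displace each copy along a new coordinate axis of its own, by a common rational amount in $[\nu d_0/4,\nu d_0/2]$.
The resulting Euclidean set has $n=Tn_1$ points and can be constructed in time $2^{O(\sqrt v)}$.
Its aspect ratio satisfies $\Delta\leq v^{C'}$ for an absolute constant $C'$, because the displacement does not depend on $T$.
In particular, $\Delta\leq(\log n)^{2C'+1}$ for large $v$.

If the formula is satisfiable, the optimum is at most $T^2(8A_1+1+n_1)\leq10T^2A_1$.
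Otherwise it is at least $T^2(B_1-1)/8$.
The ratio of these bounds is $\Omega(v^2)$.
For $c=1/(2C')$ we have $\Delta^c\leq\sqrt v$, so an approximation within $\Delta^c$, or within any constant, distinguishes the two cases for large $v$.
Computing one in time $n^{O(1)}2^{\Delta^c}$ would decide 3SAT in time $2^{O(\sqrt v)}$, contradicting ETH.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABH} P.~Anderson, A.~Bakshi, and S.~B. Hopkins, \emph{Additive approximation schemes for low-dimensional embeddings}, arXiv:2509.09652, 2025.
\bibitem{BCHJL} A.~Bakshi, V.~Cohen-Addad, S.~B. Hopkins, R.~Jayaram, and S.~Lattanzi, \emph{Metric embeddings beyond bi-Lipschitz distortion via Sherali--Adams}, arXiv:2311.17840, version of May 2025.
\bibitem{BFN} Y.~Bartal, N.~Fandina, and O.~Neiman, \emph{Dimensionality reduction: theoretical perspective on practical measures}, NeurIPS, 2019.
\bibitem{CD} L.~Cayton and S.~Dasgupta, \emph{Robust Euclidean embedding}, ICML, 2006.
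\bibitem{DHKLU} E.~Demaine, A.~Hesterberg, F.~Koehler, J.~Lynch, and J.~Urschel, \emph{Multidimensional scaling: approximation and complexity}, ICML, 2021.
\bibitem{ELV} M.~E.-Nagy, M.~Laurent, and A.~Varvitsiotis, \emph{Complexity of the positive semidefinite matrix completion problem with a rank constraint}, Discrete Geometry and Optimization, Fields Inst. Commun. 69, 2013.
\bibitem{Fan} C.~Fan, \emph{The approximation complexity of Euclidean metric repair}, arXiv:2611.40693, 2026.
\bibitem{Disagreements} \emph{Fitting Euclidean distances with minimum disagreements}, arXiv:2612.07493, 2026.
\bibitem{FPP} H.~de~Fraysseix, J.~Pach, and R.~Pollack, \emph{How to draw a planar graph on a grid}, Combinatorica \textbf{10} (1990), 41--51.
\bibitem{GJS} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer, \emph{Some simplified NP-complete graph problems}, Theoret. Comput. Sci. \textbf{1} (1976), 237--267.
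\bibitem{HMRW} M.~Hardt, R.~Meka, P.~Raghavendra, and B.~Weitz, \emph{Computational limits for matrix completion}, COLT, 2014.
\bibitem{IP} R.~Impagliazzo and R.~Paturi, \emph{On the complexity of $k$-SAT}, J. Comput. System Sci. \textbf{62} (2001), 367--375.
\bibitem{KK} T.~Kamada and S.~Kawai, \emph{An algorithm for drawing general undirected graphs}, Inform. Process. Lett. \textbf{31} (1989), 7--15.
\bibitem{Kruskal} J.~B. Kruskal, \emph{Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis}, Psychometrika \textbf{29} (1964), 1--27.
\bibitem{Lovasz73} L.~Lov\'asz, \emph{Coverings and colorings of hypergraphs}, Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing, 1973, 3--12.
\bibitem{Lovasz75} L.~Lov\'asz, \emph{Three short proofs in graph theory}, J. Combin. Theory Ser. B \textbf{19} (1975), 269--271.
\bibitem{MS} J.~Matou\v{s}ek and A.~Sidiropoulos, \emph{Inapproximability for metric embeddings into $\R^d$}, Trans. Amer. Math. Soc. \textbf{362} (2010), 6341--6365.
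\bibitem{Saxe} J.~B. Saxe, \emph{Embeddability of weighted graphs in $k$-space is strongly NP-hard}, Proc. 17th Allerton Conference, 1979, 480--489.
\end{thebibliography}

\end{document}
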